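\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\FT}{F^{\rm T}}
\newcommand{\bm}{\overline{m}}

\begin{document}
\title{The sparsity exponent of $l_1$ recovery\\ with sparse Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of sparsity up to which $l_1$-norm minimization perfectly recovers a signal of length $N$ from a random matrix with $j$ independent Gaussian entries per column and $k$ per row, for fixed $k>j\ge3$ and $N\to\infty$. The answer is governed by one number $\kappa(j,k)$, defined through a message passing recursion on a tree. If $\kappa>1$, all signals of small enough positive density are recovered. If $\kappa<1$, a typical support is recovered up to size $N^{\kappa+o(1)}$ and no further. In that case a Bernoulli-Gaussian signal of any density $\rho>0$ suffers a non-vanishing mean error per entry, of order $\rho^{1/(1-\kappa)+o(1)}$ as $\rho\to0$. Both cases occur: $\kappa(10,20)>5/2$, $\kappa(3,k)=0$ for $k\ge6$, and the values of $\kappa$ are dense in $(0,1)$. We also obtain the exact exponent of the distortion of the kernel in every $l_t$-norm, both for Gaussian entries and for random signs.
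\end{abstract}

\section{Introduction}
For dense Gaussian measurement matrices, the performance of $l_1$-norm minimization in compressed sensing is described by the Donoho-Tanner threshold \cite{DT}. The same threshold holds for broad classes of matrices with independent entries \cite{BLM} or with a delocalized row space \cite{Chen}. At every positive measurement ratio, it allows a positive density of non-zero signal entries.

Matrices with boundedly many non-zero entries per row and column are much cheaper to use. Kabashima and Wadayama \cite{KW} designed a message passing approximation of $l_1$-norm minimization for them. On matrices with $j=10$ Gaussian entries per column and $k=20$ per row, they observed perfect recovery up to a density of about $0.165$. They suggested that sparse matrices have a positive critical density, and left the theoretical limit of perfect recovery as an open problem.

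The closest rigorous results concern entries of equal modulus. Expansion gives recovery of all signals of small density \cite{BGIKS}, and large girth gives recovery of typical ones \cite{DSV}. Guruswami, Manohar and Mosheiff \cite{GMM} studied the kernel of a regular matrix of random signs. They proved that it is well spread in the $l_p$-norm when $j>72k^{p-1}$, that it is not well spread in the $l_2$-norm, and they estimated the exponent of its $l_2$ distortion up to constant factors. Gaussian entries raise two further issues:
\begin{itemize}
\item A kernel vector can select favorable entries at every step through the graph. How fast it must spread is then the solution of a nonlinear optimization problem in a random environment.
\item The smallest columns have norm about $N^{-1/j}$. Such a column is useless if the others can reproduce it at an $l_1$ cost below one.
\end{itemize}
We show that the competition between these two effects decides the problem. Reproducing a typical column from the others costs $N^{\beta+o(1)}$, where $\beta$ is given by a recursion on a tree. A fraction of about $N^{-j\beta}$ of the columns is therefore useless, and $\kappa=j\beta$ is the exponent of the recoverable sparsity as long as it is below one. This confirms a positive recoverable density for $l_1$-norm minimization on the ensemble tested in \cite{KW}. It rules one out for $(j,k)=(3,6)$, which has the same measurement ratio. Our statements concern the minimization itself, not the approximate algorithm of \cite{KW}.

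Section II defines $\kappa$ and states the results. Section III contains the proofs of the main theorems. Section IV evaluates $\kappa$ in explicit cases, and Section V is a summary.

\section{The problem setting}
Fix $k>j\ge3$ and let $N\to\infty$ with $M=jN/k$ an integer. Take a uniformly random simple bipartite graph with $N$ {\em variables} of degree $j$ and $M$ {\em checks} of degree $k$. The $M\times N$ matrix $F$ has independent entries on the edges and zeros elsewhere. These entries are standard normal in the {\em Gaussian ensemble} and uniform on $\{\pm1\}$ in the {\em sign ensemble}. The Gaussian ensemble is meant unless we say otherwise. We write $a_{\mu i}=|F_{\mu i}|$, $F_i$ for column $i$, and ${\cal M}(i)$ for the set of its checks.

A signal $x^0$ is {\em recovered} if it is the unique solution of
\begin{equation}
\mathop{\rm minimize}_x\ \|x\|_1\quad\mbox{subject to}\quad Fx=Fx^0. \label{L1}
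\end{equation}
Norms are not normalized, and w.h.p.\ means with probability tending to one. Positive constants $c,C$ do not depend on $N$ and may change from line to line. Throughout, $1<p\le2$ and $1/p+1/q=1$.

Consider a tree rooted at a check, in which each variable has $j-1$ children and each check above the boundary has $k-1$ children. The boundary consists of the checks at distance $2n$ from the root, and we call $n$ the height. Put independent Gaussian entries on the edges. Given positive boundary values $Y_b$, pass the messages
\begin{equation}
X_l=\Big(\sum_{\nu}\frac{a_{\nu l}^p}{Y_\nu^p}\Big)^{-1/p},\quad
Y_\mu=\Big(\sum_l a_{\mu l}^qX_l^q\Big)^{1/q} \label{rec}
\end{equation}
towards the root, the sums being over children. Let $Y_n$ be the root value when all boundary values are $1$, and put
\[
m_n=\E Y_n,\qquad \bm_n=(\E Y_n^{-p})^{1/p}.
\]

\begin{proposition}\label{tree}
The sequences $n^{-1}\log m_n$ and $-n^{-1}\log\bm_n$ have a common limit $\gamma(p)$, and $n^{-1}\log Y_n\to\gamma(p)$ in probability. For all $n\ge1$,
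\begin{equation}
-n^{-1}\log\bm_n\le\gamma(p)\le n^{-1}\log m_n. \label{cert}
\end{equation}
The function $\gamma$ is continuous and strictly increasing, and $\gamma(2)>0$.
\end{proposition}

We can therefore define
\[
p_c=\inf\{p>1:\gamma(p)>0\},\quad \beta=1-\frac1{p_c},\quad \kappa=j\beta .
\]
Thus $\gamma(p)<0$ if $1/q<\beta$, and $\gamma(p)>0$ if $1/q>\beta$.

\begin{theorem}\label{main}
The following hold for the Gaussian ensemble.

(a) If $\kappa>1$, there is $\rho_0>0$ such that w.h.p.\ every signal with at most $\rho_0N$ non-zero entries is recovered.

(b) Let $\kappa\le1$, fix $\theta$, and let $S$ be a set of columns chosen independently of $F$. If $\theta<\kappa$ and $|S|\le N^\theta$, then w.h.p.\ every signal with support $S$ is recovered. If $\theta>\kappa$ and $|S|\ge N^\theta$, then w.h.p.\ no signal with support $S$ solves (\ref{L1}).

(c) Let $\kappa<1$. Let the entries of $x^0$ be independent of each other and of $F$, standard normal with probability $\rho$ and zero otherwise. Put ${\cal E}_N=N^{-1}\E\|\widehat x-x^0\|_1$, where $\widehat x$ is any measurable choice of solution of (\ref{L1}). For each $\epsilon>0$ there are $c,C$ such that, for all $\rho\in(0,1]$,
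\[
c\rho^{\frac1{1-\kappa}+\epsilon}\le\liminf_N{\cal E}_N\le\limsup_N{\cal E}_N\le C\rho^{\frac1{1-\kappa}-\epsilon}.
\]
\end{theorem}

The $l_t$ {\em distortion} of the kernel is
\[
\Delta_t=\max\{N^{1-1/t}\|w\|_t/\|w\|_1:\ Fw=0,\ w\ne0\}.
\]

\begin{theorem}\label{dist}
Put $\beta_*=\max(\kappa-1,0)/j$ for the Gaussian ensemble and
\[
\beta_*=\frac{\log(j-1)}{\log(j-1)+\log(k-1)}
\]
for the sign ensemble. Fix $t>1$. If $1-1/t<\beta_*$, then $\Delta_t\le C$ w.h.p. Otherwise $\log\Delta_t/\log N\to1-1/t-\beta_*$ in probability.
\end{theorem}

For signs, the condition for bounded distortion reads $j-1>(k-1)^{t-1}$. It holds for some $t>1$ whenever $j\ge3$, so the sign ensemble always has the property in Theorem \ref{main}(a).

\section{Derivation of the exponent}
\subsection{The recursion on the tree}
We first prove Proposition \ref{tree}. Equation (\ref{rec}) is a nonlinear analogue of the rules for resistances; see \cite{PP} for related recursions. A {\em flow} is a vector $w$ on the variables with $(Fw)_\mu=1$ at the root and $(Fw)_\mu=0$ at the other non-boundary checks. Let $z_b=(Fw)_b$ on the boundary. A {\em potential} is a vector $\lambda$ on the checks that equals $1$ at the root and has $\FT\lambda=0$. By induction and the equality case of H\"older's inequality, the root value $Y$ satisfies
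\begin{equation}
Y^{-1}=\min_{\rm flows}\|(z_b/Y_b)\|_p,\quad
Y=\min_{\rm potentials}\|(\lambda_bY_b)\|_q. \label{var}
\end{equation}

Suppose that the boundary values are independent of each other and of the entries. We use two comparisons.
\begin{itemize}
\item[(A)] Replacing each $Y_b$ by $\E Y_b$ stochastically increases every message above the boundary. Indeed, messages depend increasingly on the ratios $Y_b/a$, where $a$ belongs to the edge above $b$. The distribution function $\Phi$ of $a$ is concave on $[0,\infty)$, so $\Prb(Y_b/a>t)=\E\Phi(Y_b/t)\le\Phi(\E Y_b/t)$.
\item[(B)] Replacing each $Y_b^{-p}$ by its mean increases $\E Y^{-p}$, since by (\ref{var}) $Y^{-p}$ is concave in these variables.
\end{itemize}

{\em 1) The growth rate.}
With unit boundary values, the first messages $X_l$ have all moments of order below $j-1$. Hence (A) gives $\|Y_{n+1}\|_{L^{3/2}}\le Cm_n$. Next, $1/Y_\mu$ is at most the geometric mean of three independent terms $1/(a_{\mu l}X_l)$. As $\E a^{-5/6}<\infty$, this gives $\|1/Y_{n+1}\|_{L^{5/2}}\le C\bm_n$.

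By (A) and (B), both $m_n$ and $\bm_n$ are submultiplicative. Also $D_n:=m_n\bm_n\ge1$ by Jensen's inequality. So $m_n^{1/n}$ and $\bm_n^{1/n}$ converge to their infima, which are positive. The ratios $m_n/m_{n-1}$ are at most $m_1$ and their geometric means have a positive limit. For small $c$ they therefore exceed $c$ on a set of $n$ of lower density above $1/2$. The same holds for $\bm_n/\bm_{n-1}$, so both ratios exceed $c$ for infinitely many $n$. For these $n$, the moment bounds and the Paley-Zygmund inequality give
\begin{equation}
\Prb(Y_n\ge m_n/2)\ge c',\qquad \Prb(Y_n\le2/\bm_n)\ge c'. \label{PZ}
\end{equation}

Regard $\log Y_n$ as a function of the numbers $\log a_e$. Within each of the $2n$ layers of edges, its partial derivatives have one sign and sum to $\pm1$, by homogeneity. Its squared gradient is thus at most $2n$. The law of $\log a_e$ is log-concave, so it satisfies a Poincar\'e inequality \cite{Bobkov}, and so do its products with the same constant. Hence ${\rm Var}(\log Y_n)\le Cn$. By (\ref{PZ}), $\log D_n=O(\sqrt n)$ along a subsequence, and so $D_n^{1/n}\to1$. This proves the existence of $\gamma$ and (\ref{cert}). Markov's inequality gives the convergence in probability.

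{\em 2) $D_n$ is bounded.}
We borrow the marking of a random game tree \cite{Pearl}. The map $\pi\mapsto1-(1-\pi^{j-1})^{k-1}$ fixes $0$ and $1$ and has zero derivative there, so it has a fixed point $\pi_*\in(0,1)$. In a tree of height $\ell$, mark each boundary check {\em high} with probability $\pi_*$, independently. A variable is high if all its children are high, and a check is high if some child is high. Other vertices are {\em low}. Every check is then high with probability $\pi_*$.

A given path from the root to the boundary is entirely high with probability at most $\pi_*^{(j-2)\ell}$, and entirely low with probability at most $(1-\pi_*^{j-1})^{(k-2)\ell}$. Bound both by $\chi^\ell$ with $\chi<1$.

Give the boundary values $1$ to high checks and $0$ to low checks. All low messages vanish, so the recursion runs on the high subtree containing the root, if any. The optimal potential for unit boundary values restricts to a potential on that subtree. Averaging over the marks gives $\E Y\le\chi^{\ell/q}m_\ell$. With the values $\infty$ on high checks and $1$ on low checks, restricting the optimal flow to the low subtree likewise gives $(\E Y^{-p})^{1/p}\le\chi^{\ell/p}\bm_\ell$. By dominated convergence, both bounds hold up to a factor $2$ when $0$ and $\infty$ are replaced by $\epsilon$ and $1/\epsilon$, for some $\epsilon=\epsilon(\ell)>0$.

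Now take independent copies of $Y_n$ as boundary values, and mark as high the upper $\pi_*$-fraction of their law, breaking ties at random. Let $y$ be the dividing quantile. If $D_n\ge\epsilon^{-2}$, then $y\le\epsilon m_n$ or $y\ge1/(\epsilon\bm_n)$. Apply (A) or (B), respectively, conditionally on the marks. We get
\[
m_{n+\ell}\le\frac{2\chi^{\ell/q}}{\pi_*}m_\ell m_n
\quad\mbox{or}\quad
\bm_{n+\ell}\le\frac{2\chi^{\ell/p}}{1-\pi_*}\bm_\ell\bm_n .
\]
As $D_\ell=e^{o(\ell)}$, we can fix $\ell$ so that either inequality implies $D_{n+\ell}\le D_n$. Since always $D_{n+\ell}\le D_\ell D_n$, the sequence $D_n$ is bounded. In particular, the laws of $\log(Y_n/m_n)$ are tight.

{\em 3) Strict monotonicity.}
Let $z$ be the boundary vector of the optimal flow for unit boundary values, and put $\omega_b=|z_b|^p/\|z\|_p^p$. At a check $\mu$, the subtree of a child $l$ receives the share $(a_{\mu l}X_l/Y_\mu)^q$ of the mass $\omega$ below $\mu$.

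Fix a path to a boundary check $b$. For a step $\mu\to l$ on it, take children $l'$ of $\mu$ and $\nu'$ of $l$ that are off the path. Since $X_l\le Y_{\nu'}/a_{\nu'l}$, the share of $l$ is at most $(1+\xi^q)^{-1}$, where
\[
\xi=a_{\mu l'}X_{l'}a_{\nu'l}/(a_{\mu l}Y_{\nu'}).
\]
The $n$ variables $\xi$ along the path are independent. By 2), $\Prb(\xi<t)\to0$ as $t\to0$, uniformly in the height. So $\E(1+\xi^q)^{-h}\le1/(2k^2)$ for some large $h$, and $\E\sum_b\omega_b^h\le2^{-n}$. Hence $\max_b\omega_b\le e^{-cn}$ with probability tending to one. For $p'>p$,
\[
\|z\|_{p'}\le\|z\|_p(\max\nolimits_b\omega_b)^{1/p-1/p'},
\]
and (\ref{var}) yields $\gamma(p')>\gamma(p)$. Continuity follows from (\ref{var}) and the inequality $\|z\|_p\le k^{2n(1/p-1/p')}\|z\|_{p'}$, valid for every boundary vector.

{\em 4) The value at $p=2$.}
Keep only $j-1$ randomly chosen children of each check, and let $m_n'$ be the mean root value of the resulting tree. Restricting the optimal potential gives $m_n'\le((j-1)/(k-1))^{n/2}m_n$. On this tree with $p=2$, the reciprocals $1/X$ obey the same recursion as the messages $Y$. If $X$ is the message of a variable whose children have height $n$, then (A) gives both $\E X\le Cm_n'$ and $\E X^{-1}\le Cm_n'$. Hence $m_n'\ge1/C$, and $\gamma(2)\ge\frac12\log\frac{k-1}{j-1}>0$. This completes the proof of Proposition \ref{tree}.

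For the sign ensemble, (\ref{rec}) is deterministic and $\gamma(p)=q^{-1}\log(k-1)-p^{-1}\log(j-1)$. We define its $p_c$ and $\beta$ in the same way, and find $\beta=\beta_*$.

\subsection{From the tree to the matrix}
We treat two linear systems at once:
\begin{itemize}
\item the {\em primal} one, with $G=F$, $d=j$, $r=p$ and $p<p_c$;
\item the {\em dual} one, with $G=\FT$, $d=k$, $r=q$ and $p>p_c$.
\end{itemize}
We call the columns of $G$ {\em unknowns} and its rows {\em equations}. Each unknown lies in $d\ge3$ equations.

\begin{lemma}\label{key}
Fix either system and $s\in(1,d)$. There are constants $\delta,C>0$ and random weights $A_v\ge1$ on the unknowns such that, w.h.p., $\sum_vA_v^s\le CN$ and
\begin{equation}
\|(x_v/A_v)\|_r\le C\big(N^{1/r}x^*+\|Gx\|_r\big)\quad\mbox{for all }x. \label{spread}
\end{equation}
Here $x^*$ is the $\lceil\delta N\rceil$-th largest of the $|x_v|$. Moreover,
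\begin{equation}
\Prb\big(\max\nolimits_{v\sim\nu}A_v>T\mid E\big)\le CT^{-1/4}+o(1), \label{cond}
\end{equation}
uniformly over $T>0$, equations $\nu$, and events $E$ of positive probability determined by the list of non-zero values in row $\nu$ of $G$. For the sign ensemble, (\ref{spread}) holds w.h.p.\ with $A_v=1$.
\end{lemma}

\begin{proof}
We condition on the graph, which w.h.p.\ has the following properties.
\begin{itemize}
\item[(G1)] Given $\eta>0$, there is $\delta_1>0$ such that every subgraph with $h\le\delta_1N$ edges has at least $(1-\eta)h$ vertices.
\item[(G2)] For a small $c_0=c_0(k)$, every ball of radius $c_0\log N$ contains at most one cycle. For $\ell\le c_0\log N$ there are at most $k^{2\ell}\log N$ cycles of length $\ell$.
\end{itemize}
Also, the ball of that radius about any given vertex is a tree w.h.p. These are standard first moment estimates in the configuration model. For (G1), the expected number of subgraphs with $h$ edges and $v\le h$ vertices is at most $C^h(v/N)^{h-v}$. The first part of (G2) is \cite[Lemma 5]{BDH}.

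Fix $s'\in(s,d)$. Below, $C_0$ and $C_1$ depend only on $j,k,s,s'$, and $Q$ is a constant that is large in terms of these four numbers. We then choose $L$, $n$, $\tau$, the pair $(\ell_0,\eta)$, and $\delta$, in this order.

{\em Step 1: decay on the tree.}
Take a tree rooted at an unknown, in which each unknown has $d-1$ child equations, down to $n$ further levels of unknowns. Give the last level i.i.d.\ weights $f_b\ge1$, independent of the entries above, with a finite moment of some positive order. Let $Z_u$ be the least constant such that $|x_u|\le Z_u\|(x_b/f_b)\|_r$ whenever $Gx=0$ below $u$, where $b$ ranges over the last-level descendants of $u$. Using one equation at a time gives
\begin{equation}
Z_u\le\min_\nu a_{\nu u}^{-1}\sum_{u'}a_{\nu u'}Z_{u'}, \label{min}
\end{equation}
with $\nu$ a child of $u$ and $u'$ running over the children of $\nu$.

If the $Z_{u'}$ have a finite moment of order $\theta<1$, then $Z_u$ has one of order $(d-1)\theta$. After boundedly many levels, all moments of order below $d-1$ are thus finite. Now $Z$ is the message $X$ of (\ref{rec}) in the primal system, and $1/Y$ in the dual system. Apply (A) in the first case and (B) in the second, with Proposition \ref{tree}. For large $n$ we obtain
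\begin{equation}
\Prb(Z_{\rm root}>1/4)\le e^{-c_1n},\qquad c_1=|\gamma(p)|/2. \label{decay}
\end{equation}
The rate $c_1$ does not depend on the law of $f_b$.

{\em Step 2: making failures much rarer.}
To a rooted tree with $L$ levels of unknowns below its root, assign $f=(k\Lambda^2)^L$, where $\Lambda$ is the largest of the $a_e$ and $1/a_e$ on its edges. A {\em branch} of an unknown $v$ is the part of its tree neighborhood reached through one equation $\nu$, down to level $n+L$. Let $f_{v,\nu}$ be the value of $f$ for its first $L$ levels. For $b$ on level $n$, let $f_b$ be the value for the $L$ levels below $b$. Call the branch {\em contracting} if
\begin{equation}
|x_v|/f_{v,\nu}\le\tfrac14\|(x_b/f_b)\|_r \label{contr}
\end{equation}
whenever $Gx=0$ on its equations above level $n$.

Call $u$ on level $L$ {\em lost} if $Z_u>1/4$. Call $u$ on levels $1,\dots,L-1$ lost if each of its child equations has a lost child. A lost unknown on level $1$ has at least $2^{L-1}$ lost descendants on level $L$. If no unknown on level $1$ is lost, then $L$ applications of (\ref{min}) give (\ref{contr}). By (\ref{decay}) and independence, a branch fails to be contracting with probability at most
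\[
\big(k^{2L}e^{-c_1(n-L)}\big)^{2^{L-1}}.
\]

Put $R=2(n+L)$. A {\em seed} is an unknown whose ball of radius $R$ is a tree and has a non-contracting branch or an edge with $a_e\notin[\tau,1/\tau]$. Choose $L$ with $c_12^{L-1}>17Q$, then $n$ large, then $\tau$ small. Each unknown is now a seed with probability at most $e^{-8QR}$.

{\em Step 3: enclosing the seeds.}
Choose a maximal set of seeds at mutual distance greater than $2R$, and call them {\em centers}. Let $\ell_0\ge8R$. Start with the subgraph $K$ formed by the centers and all cycles of length at most $\ell_0$. An {\em ear} is a path of length at most $8R$ with both ends in $K$, possibly equal, and no edge or inner vertex in $K$. Add ears to $K$ until none remains.

A {\em candidate} is a connected subgraph with $h$ edges and $m$ marked vertices at mutual distance greater than $2R$, where $h\le8Rm+\ell_0$. It is {\em active} if all marked vertices are seeds. Their balls are disjoint, so
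\begin{equation}
\Prb(\mbox{active})\le e^{-8QRm}\le Ce^{-Qh}. \label{active}
\end{equation}
The final bound also holds given the values in one row of $G$, since these affect at most one ball. At most $C_0^{h+1}$ candidates with $h$ edges contain a given vertex.

A component of $K$ with $m$ centers and at most one cycle was built with at most $m$ ears. It is therefore an active candidate. The first component to exceed $(c_0/3)\log N$ edges would have at most $c_0\log N$ edges, hence at most one cycle by (G2). For large $Q$, (\ref{active}) and a union bound show that w.h.p.\ this never happens. If it does happen, or if the graph is atypical, set all $A_v=1$.

An unknown is {\em bad} if it is within distance $2R$ of $K$, and {\em good} otherwise. All seeds are bad. For good $v$, the ball of radius $R$ is therefore a tree, its branches are contracting, and its $a_e$ lie in $[\tau,1/\tau]$. Furthermore, {\em at most one branch of a good $v$ contains a bad unknown}. Otherwise there are two paths of length at most $3R$ from $v$ to $K$ with different first edges. They contain an ear or a short cycle through $v$, which is impossible.

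{\em Step 4: the good unknowns.}
Fix $x$. List the $\lceil\delta N\rceil$ good unknowns of largest modulus in decreasing order, or all of them if there are fewer. Scan their balls of radius $R$ in this order, rejecting each new edge that closes a cycle with edges already kept. The kept edges form a forest. Call a listed unknown {\em spoiled} if its ball contains a rejected edge.

The first $t$ balls have at most $tk^{R+1}$ edges in total, and their union has no cycle of length at most $\ell_0$. For small $\delta$ we may apply (G1) to its components. This bounds the number of its rejected edges by $(\eta+1/\ell_0)tk^{R+1}$. So at most $\zeta t$ of the first $t$ unknowns are spoiled, where $\zeta=(\eta+1/\ell_0)k^{2R+2}$. Summation by parts gives
\begin{equation}
\|x_{\rm spoiled}\|_r\le\zeta^{1/r}\|x_{\rm good}\|_r. \label{spoil}
\end{equation}

Root each tree of the forest. For good $u$, let $f_u$ be the value of $f$ for the $L$ levels around $u$, omitting the branch through its parent if it has one. Then $1\le f_u\le\bar f:=(k/\tau^2)^L$. Put $y_u=|x_u|/f_u$, and choose $\ell_0,\eta$ so that $\zeta^{1/r}\bar f\le1/2$.

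Let $v$ be listed and not spoiled. Since $d\ge3$, it has a branch that avoids its parent and all bad unknowns. Working down this branch and changing one child of each equation, we can correct $x$ to a solution of $Gx=0$ there without changing $x_v$. Each change is at most $C$ times the largest $|(Gx)_\nu|$ in the ball. Thus (\ref{contr}) gives
\[
y_v\le\tfrac14\|(y_b)\|_r+C\max_{\nu\ {\rm in\ the\ ball}}|(Gx)_\nu|.
\]
Each $b$ here is a descendant of $v$ at distance $2n$ in the forest, so different $v$ use disjoint sets of $b$. Unlisted good unknowns have $y_u\le x^*$. With (\ref{spoil}), this yields $\|y\|_r\le\frac34\|y\|_r+C\|Gx\|_r+N^{1/r}x^*$. Hence
\begin{equation}
\|x_{\rm good}\|_r\le C(N^{1/r}x^*+\|Gx\|_r). \label{good}
\end{equation}
We set $A_v=1$ for good $v$.

{\em Step 5: the bad unknowns.}
Let $K_0$ be a component of $K$ with $h$ edges. Let $U$ be the set of unknowns within distance $2R$ of it, and $H$ the graph formed by all edges at $U$. Then $|U|\le C(h+1)$, and $H$ is connected with diameter at most $h+4R+2$. Since no ear remains and all short cycles lie in $K$, every cycle of $H$ lies in $K_0$, and different components give disjoint graphs $H$.

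Let $G_U$ consist of the columns in $U$, and let $W_v$ be the least constant with $|x_v|\le W_v\|G_Ux_U\|_\infty$ for all $x_U$. Give every $v\in U$ the weight
\[
A_v=A(K_0):=|U|\big(1+\max\nolimits_{u\in U}W_u\big).
\]
On an equation of $H$, $G_Ux_U$ differs from $Gx$ by a combination of good unknowns with coefficients of modulus at most $1/\tau$. Thus (\ref{good}) implies (\ref{spread}). It remains to estimate the weights. We do this for each fixed candidate $K_0$ whose graph $H$ has the properties just listed.

Suppose first that $H$ is a tree, and root it at $v$. Then $W_v\le V_v$, where
\[
V_u=\min_\nu B_\nu/a_{\nu u},\qquad B_\nu=1+\sum_{u'}a_{\nu u'}V_{u'},
\]
with children taken in $H$. The ratios in the minimum are independent, and $\Prb(B_\nu/a_{\nu u}>t)\le\E B_\nu/t$. There are at least two of them, so $\E V_u\le2\max_\nu\E B_\nu$. The means therefore grow at most exponentially in the height. At the root there are $d$ ratios, which gives a tail of order $t^{-d}$. Consequently
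\begin{equation}
\E A(K_0)^{s'}\le CC_1^h. \label{mom}
\end{equation}

Suppose next that deleting one equation turns $H$ into a forest. Every unknown still has a child equation, and $\E a^{-1/2}<\infty$. The same recursion then bounds $A(K_0)$ by a variable $\widetilde A$ that does not depend on the deleted row and satisfies
\begin{equation}
\E\widetilde A^{1/2}\le CC_1^h. \label{crude}
\end{equation}

Let $\Sigma_h$ be the sum of $|U|A(K_0)^s$ over the active acyclic candidates with $h$ edges. By (\ref{active}), (\ref{mom}) and H\"older's inequality, $\E\Sigma_h\le CN2^{-h}$ for large $Q$. For fixed $h$ there are $O(N)$ summands, they are uniformly integrable, and each depends on boundedly many others. Hence $(\Sigma_h-\E\Sigma_h)/N\to0$ in probability. Treating large $h$ by Markov's inequality, we get $\sum_h\Sigma_h\le CN$ w.h.p.

By (G2), at most $C_1^{h+1}\log N$ candidates with $h$ edges contain a cycle. Delete an equation on that cycle. By (\ref{active}), (\ref{crude}) and the Cauchy-Schwarz inequality, the sum of $A(K_0)^{1/4}$ over the active ones has mean $O(\log N)$. W.h.p.\ they contribute only a power of $\log N$ to $\sum_vA_v^s$. This proves $\sum_vA_v^s\le CN$.

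For (\ref{cond}), we may assume, at a cost of $o(1)$, that the ball of radius $c_0\log N$ about $\nu$ is a tree. Sum over the candidates within distance $2R+1$ of $\nu$, using (\ref{crude}) with $\nu$ deleted and the conditional form of (\ref{active}). This gives $\E[A_v^{1/4}\mid E]\le C$ for $v\sim\nu$, and Markov's inequality gives (\ref{cond}).

In the sign ensemble there are no seeds once $n$ is large. Then $K$ consists of well separated short cycles, and the weights $A_v$ are bounded by a constant.
\end{proof}

\subsection{Recovery and distortion}
Write $A_i$ for the primal weights and $A'_\mu$ for the dual weights. Since $w^*\le\|w\|_1/(\delta N)$, Lemma \ref{key} shows that for $1/q<\beta$ and $1<s<j$, w.h.p.\ $\sum_iA_i^s\le CN$ and
\begin{equation}
\|(w_i/A_i)\|_p\le CN^{-1/q}\|w\|_1\quad\mbox{whenever }Fw=0. \label{P}
\end{equation}
The dual system needs one more estimate.

\begin{lemma}\label{dual}
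If $1/q>\beta$, then in both ensembles, w.h.p.,
\begin{equation}
\|(\lambda_\mu/A'_\mu)\|_q\le C\|\FT\lambda\|_q\quad\mbox{for all }\lambda. \label{D}
\end{equation}
\end{lemma}

\begin{proof}
As $q\ge2$, it suffices by (\ref{spread}) and scaling to find $T$ such that, w.h.p., $\|\FT\lambda\|_2\le\sqrt N$ implies $\lambda^*\le T$. For signs this follows from \cite[Theorem 2]{GMM}: w.h.p.\ all $M$ singular values of $F$ are at least $\sqrt{k-1}-\sqrt{j-1}-o(1)$.

For Gaussian entries, round $\lambda$ to $z\in\mathbb{Z}^M$. W.h.p.\ $\sum_i\|F_i\|_1^2=O(N)$, and then $\|\FT z\|_2^2\le2CN$. For fixed $z$ and a fixed graph, this last event has probability at most
\begin{align*}
e^{CN}\E e^{-\|\FT z\|_2^2/2}&=e^{CN}\prod_i\Big(1+\sum_{\mu\in{\cal M}(i)}z_\mu^2\Big)^{-1/2}\\
&\le e^{CN}\prod_\mu(1+z_\mu^2)^{-k/(2j)}.
\end{align*}
The series $\sum_{z\in\mathbb{Z}}(1+z^2)^{-k/(2j)}$ converges because $k>j$. Let $\epsilon_T$ be its part with $|z|\ge T-1$. Summing over all vectors with at least $\delta N$ such entries gives at most $e^{CN}\epsilon_T^{\delta N}$, which tends to zero for large $T$.
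\end{proof}

Call column $i$ {\em $(\sigma,T)$-light} if $\|F_i\|_1\le\sigma$ and $A'_\mu\le T$ for all $\mu\in{\cal M}(i)$. For $\sigma\le1$, the first condition holds with probability at least $c\sigma^j$, independently over $i$. Together with (\ref{cond}), this has two consequences.
\begin{itemize}
\item[(L1)] For a large constant $T$ and all large $N$, each column is light with probability at least $c\sigma^j$.
\item[(L2)] If $T=\log N$ and $|S|\sigma^j\to\infty$, a given set $S$ contains a light column w.h.p. Indeed, the number of its columns with $\|F_i\|_1\le\sigma$ is concentrated about its mean, and the expected number of those that are not light is of smaller order.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with the recovery statements and assume $\kappa>0$. By (\ref{P}) and H\"older's inequality, there is $c_2>0$ such that, w.h.p., for every $S$ and every $w$ with $Fw=0$,
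\begin{equation}
\sum_{i\in S}A_i^q\le c_2N\ \Longrightarrow\ \|w_S\|_1\le\tfrac14\|w\|_1. \label{NSP}
\end{equation}
We apply the usual null space argument \cite{CDD}. For $w=\widehat x-x^0$, minimality gives $\|w\|_1\le2\|w_S\|_1+2\|x^0_{S^c}\|_1$. Under the hypothesis of (\ref{NSP}), it follows that
\begin{equation}
\|\widehat x-x^0\|_1\le4\|x^0_{S^c}\|_1. \label{stable}
\end{equation}

For (a), choose $1/\beta<q<s<j$. Then $\sum_SA_i^q\le|S|^{1-q/s}(CN)^{q/s}$, which is at most $c_2N$ if $|S|\le\rho_0N$.

For the first half of (b), choose $q>1/\beta\ge j>s$ with $s/q>\theta$. By symmetry of the columns, we may take $S$ uniformly random of its size. Markov's inequality gives $\sum_SA_i^s\le N^\theta\log N$ w.h.p. Hence $\sum_SA_i^q\le(N^\theta\log N)^{q/s}=o(N)$.

For the upper bound in (c), again take $q>1/\beta$ and $s<j$. Let $S$ be the set of $i$ with $x_i^0\ne0$ and $A_i\le T$. The law of large numbers, given $F$, shows that $\sum_SA_i^q\le C\rho T^{q-s}N$ w.h.p. So (\ref{stable}) applies with $T=(c/\rho)^{1/(q-s)}$. At most $CNT^{-s}$ columns have $A_i>T$. The exceptional event contributes $o(1)$ to ${\cal E}_N$, because $\|\widehat x-x^0\|_1\le2\|x^0\|_1$. Therefore
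\[
\limsup{\cal E}_N\le C\rho T^{-s}=C'\rho^{q/(q-s)}.
\]
The exponent tends to $1/(1-\kappa)$ as $q\downarrow1/\beta$ and $s\uparrow j$. If $\kappa=0$, the first half of (b) is trivial and ${\cal E}_N\le2\rho$ gives the upper bound.

We turn to failure, for which $\kappa<1$. Choose $q$ with $j<q<1/\beta$, where $1/0=\infty$. By linear programming duality, every solution $\widehat x$ of (\ref{L1}) has a multiplier $\lambda$ with $\|\FT\lambda\|_\infty\le1$ and $|F_i^{\rm T}\lambda|=1$ whenever $\widehat x_i\ne0$. If such a column $i$ is $(\sigma,T)$-light, then $|\lambda_\mu|/A'_\mu\ge1/(\sigma T)$ for some $\mu\in{\cal M}(i)$. A check serves at most $k$ columns, so (\ref{D}) gives, w.h.p.\ and for all signals at once,
\begin{equation}
\#\{i\mbox{ light}:\widehat x_i\ne0\}\le CN(\sigma T)^q. \label{count}
\end{equation}

For (b), take in addition $j/q<\theta$, $T=\log N$ and $\sigma=N^{-1/q}/\log^2N$. The right side of (\ref{count}) is below one, while $S$ contains a light column by (L2). So no solution has support $S$.

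For (c), take $T$ as in (L1). Each light column with $|x_i^0|\ge1$ and $\widehat x_i=0$ adds at least one to the error. Hence $\liminf{\cal E}_N\ge c\rho\sigma^j-C\sigma^q$. Choosing $\sigma^{q-j}$ to be a small multiple of $\rho$ gives the lower bound $c\rho^{q/(q-j)}$. This exponent tends to $1/(1-\kappa)$ as $q\uparrow1/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dist}]
If $\beta_*=0$, the upper bound is just $\|w\|_t\le\|w\|_1$. Otherwise put $1/t_0=1/p+1/s$ in the Gaussian case and $t_0=p$ in the sign case. H\"older's inequality and (\ref{P}) give $\Delta_{t_0}\le C$, and $1-1/t_0$ can be made arbitrarily close to $\beta_*$. The upper bounds follow, since $\Delta_t\le\Delta_{t_0}$ for $t\le t_0$ and $\Delta_t\le N^{1/t_0-1/t}\Delta_{t_0}$ for $t\ge t_0$.

For the lower bound, take $1/q$ slightly above $\beta$. By duality, (\ref{D}) says that every $z\in\mathbb{R}^M$ equals $Fv$ for some $v$ with $\|v\|_p\le C\|(A'_\mu z_\mu)\|_p$.

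In the Gaussian case, (L2) supplies a light column $i$ with $\sigma=N^{-1/j}\log N$. Take $z=F_i$ and let $w$ be the $i$th unit vector minus $v$. Then $Fw=0$, $|w_i|\ge1/2$ and $\|w\|_1\le1+CN^{1/q-1/j}\log^2N$.

In the sign case, we use the tree vector of \cite{GMM}. Around a variable $i$ with a tree neighborhood, let $w'$ have modulus $(k-1)^{-\ell}$ at distance $2\ell\le2n$ and vanish elsewhere, with signs chosen to satisfy the inner checks. As $(j-1)(k-1)^{1-p}<1$, the norm $\|w'\|_p$ is bounded in $n$ and $\|Fw'\|_p\to0$. For a large constant $n$, taking $z=Fw'$ gives a kernel vector $w=w'-v$ with $|w_i|\ge1/2$ and $\|w\|_1\le CN^{1/q}$.

In both cases $\Delta_t\ge N^{1-1/t}/(2\|w\|_1)$. Letting $1/q\downarrow\beta$ completes the proof.
\end{proof}

\section{Explicit cases}
A single step of the recursion, inserted in (\ref{cert}), already exhibits every regime. Here $\Gamma$ is Euler's function.

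\begin{proposition}
(i) If $j\ge6$ and
\[
\tfrac{3\pi^2}4(j-1)(k-1)<(j-2)(j-3)(j-4)(j-5),
\]
then $\kappa>j/4$. This covers $(j,k)=(10,20)$, and all large $j$ at any fixed ratio $j/k$.

(ii) If $j=3$ and $k\ge6$, then $\kappa=0$.

(iii) Let $k_j=\pi^{j/2}(j-1)!/(2^{j-1}\Gamma(j/2))$ and $0<\theta<1$. Then $\kappa(j,\lfloor j^{-\theta}k_j\rfloor)\to\theta$ as $j\to\infty$.
\end{proposition}

\begin{proof}
(i) Take $q=4$, and let $J$ be a sum of $j-1$ independent copies of $a$. H\"older's inequality and $\E a^4=3$ give
\[
m_1^4\le\E Y_1^4\le3(k-1)(j-1)\E J^{-4}.
\]
The law of $a$ is below the exponential law of the same mean $\sqrt{2/\pi}$ in the convex order, because the ratio of their densities is log-concave. Hence $\E J^{-4}\le(\pi/2)^2/((j-2)(j-3)(j-4)(j-5))$. So $m_1<1$ and $\beta>1/4$. For $(10,20)$ the bound on $m_1^4$ is $513\pi^2/6720<0.76$.

(ii) Send the whole flow through the child $l$ of the root $\mu$ that maximizes $a_{\mu l}/\|F_l\|_2$. For a Gaussian vector in three dimensions this ratio is uniform on $[0,1]$. The angle $\phi$ of the other two coordinates is uniform and independent of it. If $u$ is the largest of $k-1$ uniform variables, then for every $p$,
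\[
Y_1^{-1}\le(|\cos\phi|+|\sin\phi|)\sqrt{1-u^2}/u.
\]
The right side is square integrable. For $k\ge6$ its mean is at most
\[
\frac4\pi\int_0^15u^3\sqrt{1-u^2}\,du=\frac8{3\pi}<1.
\]
So $\bm_1<1$ for all $p$ near $1$, and $p_c=1$.

(iii) Put $d=j-1$, fix $\vartheta\in(0,1)$ and take $q=j/\vartheta$. We have $Y_1=\|(1/\|z_l\|_p)_l\|_q$, where the $k-1$ vectors $z_l=(F_{\nu l}/F_{\mu l})_\nu\in\mathbb{R}^d$ are independent with density $\Gamma(j/2)\pi^{-j/2}(1+\|z\|_2^2)^{-j/2}$.

The unit $l_p$ ball has volume $(2\Gamma(1+1/p))^d/\Gamma(1+d/p)$, which is within constant factors of $j^\vartheta2^d/d!$. The mean of $\|z\|_2^2$ over it is $O(1/d)$, since a coordinate has density proportional to $(1-|t|^p)^{(d-1)/p}$. Write $\Theta=j^{\vartheta-\theta}$. With Jensen's inequality for the lower bound, we obtain
\[
c\Theta t^d\le(k-1)\Prb(\|z_l\|_p\le t)\le C\Theta t^d.
\]
The lower bound holds for $t\le2$ and the upper bound for all $t$, with $c,C$ independent of $j$.

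Let $\vartheta>\theta$ and $Z=\min_l\|z_l\|_p$. Then $\E[Z^d;Z\le2]\le1/(c\Theta)$. Bounding $Z$ by the geometric mean of $2d$ of the norms, and requiring the others to exceed $2$, gives $\E[Z^d;Z>2]\le(Cd)^d\exp(-c\Theta2^d)$. Thus $\bm_1^d\le\E Z^d\to0$, and $\kappa<\vartheta$ for large $j$.

Let $\vartheta<\theta$ and $\xi_l=\|z_l\|_p^{-d}$. Then $Y_1^d\le\|\xi\|_{1/\vartheta}$ and $\sum_l\Prb(\xi_l>u)\le C\Theta/u$. Truncating the $\xi_l$ at $u$ and using Markov's inequality gives $\Prb(Y_1^d>u)\le C\Theta/u$. Thus $m_1^{d/2}\le\E Y_1^{d/2}\le C\sqrt\Theta\to0$, and $\kappa>\vartheta$ for large $j$.
\end{proof}

\section{Summary}
For regular sparse Gaussian matrices with $k>j\ge3$, we have shown that $l_1$-norm minimization recovers a typical support up to size $N^{\min(\kappa,1)+o(1)}$. A positive density is recoverable when $\kappa>1$. When $\kappa<1$, the error per entry stays positive at every density and follows a power law with exponent $1/(1-\kappa)$. For matrix design, this means that the moduli of the entries can matter as much as the graph. With $(j,k)=(3,6)$, random signs allow a positive density, whereas Gaussian entries on the same graph do not allow any positive power of $N$.

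We have not decided whether a positive density is recoverable if $\kappa$ equals $1$ exactly, and we have not computed the largest recoverable density when $\kappa>1$. Irregular degrees and normalized columns also remain to be studied.

\end{document}
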